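\documentclass[10pt,twocolumn,aps,pra]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{obs}{Observation}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PM}{\Pi_{\mathcal{M}}}

\begin{document}

\title{Doubly exponentially many entropic inequalities in acyclic marginal scenarios of bounded width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much the acyclicity of a marginal scenario can simplify its entropic description. Consider $n$ variables in a row, of which every seven consecutive ones are jointly measurable. For probabilities, consistency on the overlaps solves this marginal problem. For entropies, we prove that the projected Shannon cone has $2^{2^{\Theta(n)}}$ facets, and that the smallest linear or semidefinite program describing it has size $2^{\Theta(n)}$. The bound on programs holds for every outer approximation of the marginal entropy cone that is at least as tight as the Shannon one, and the bound on facets for every polyhedral cone of this kind. This includes the approximation obtained from adhesivity by Budroni, Miklin, and Chaves. The same bounds hold for bipartite entropic Bell inequalities with $n$ settings per party. The results are asymptotic, and they concern exact descriptions with unrestricted alphabets.
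\end{abstract}
\maketitle

\section{Introduction}

A marginal problem asks whether data on overlapping groups of random variables can come from one joint distribution. Its difficulty depends on how the groups overlap. If they form an acyclic hypergraph, distributions that agree on the overlaps always have a common extension \cite{Vorobev}. Other cases reduce to this one by triangulation. For fixed alphabets and bounded treewidth, the compatible marginals are therefore described by a linear program whose size is proportional to the number $n$ of variables \cite{KK}.

In the study of Bell nonlocality and causal structures, the distributions are often replaced by their entropies \cite{BC,FC,CLG,WC}. The standard method starts from the Shannon inequalities for all $2^n$ joint entropies and eliminates those that cannot be observed. The starting system is exponentially large, and the general bound on the output is doubly exponential. The output can nevertheless be short. For the $n$-cycle it has $O(n)$ inequalities \cite{FC}.

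Budroni, Miklin, and Chaves \cite{BMC} used triangulation to improve this method. By adhesivity \cite{MatusAdh}, the conditional independences of a triangulation can be imposed without changing the true marginal cone, which gives an approximation at least as tight as the Shannon one. Imposing the Shannon inequalities only within each clique gives a cheaper approximation. In their examples the first device shortens the computation, and the second recovers the whole Shannon projection for a Bell scenario with three settings. These findings raise the question whether scenarios of small width always have a short entropic description that loses nothing against the Shannon cone.

Earlier negative results do not answer it. Entropic polymatroids that agree on an overlap need not have an almost entropic common extension \cite{Csirmaz}, but this leaves room for a short list of additional constraints. The true entropy cone is not polyhedral \cite{MatusInf}, and several questions about entropies are undecidable \cite{Li,KY}, but these facts do not limit its outer approximations. The full Shannon cone has doubly exponentially many extreme rays, given by connected matroids \cite{Nguyen,Knuth}. On a scenario of bounded width, however, matroids give only $2^{O(n)}$ different vectors. Derivations of conditional independences can be exponentially long \cite{MatusLen}, which is a statement about one proof system. Finally, the lower bounds for correlation polytopes and related sets \cite{AFHMS,FMP,DPK} need growing treewidth.

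Here we show that the answer is negative, and that the general upper bounds are attained, up to the constant multiplying $n$, by an acyclic scenario with hyperedges of size seven. We know of no earlier doubly exponential bound on the facets, or superpolynomial bound on the lifts, of a Shannon projection with polynomially many coordinates, even without a restriction on the width.

\section{Summary of the results}

The main result is Th.~\ref{th:main}. It applies to every scenario in which $X_i$ and $X_j$ are jointly measurable for $|i-j|\le 6$, and to every set lying between the true marginal entropy cone and the Shannon projection. If the scenario has polynomially many coordinates, such a set needs $2^{2^{\Omega(n)}}$ linear inequalities. With auxiliary variables and quadratic or semidefinite constraints, it still needs size $2^{\Omega(n)}$. Non-Shannon inequalities and adhesivity constraints do not help, since they produce sets of the same kind.

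The proof has three steps. First, $O(m)$ variables can store a table of $2^m$ numbers in their unobserved entropies, and a few observable conditions force all entries to obey the same linear recursion (Th.~\ref{th:iter}). Second, these conditions can be moved into windows of seven variables at a constant cost (Th.~\ref{th:seven}). Third, there is a recursion in which each step doubles the number of vertices of a polygon that lie on a fixed circle (Lemma~\ref{lem:fold}).

Section~\ref{sec:prelim} fixes the notation. Sections~\ref{sec:iter}, \ref{sec:seven}, and \ref{sec:lower} contain the three steps. In Sec.~\ref{sec:ex} we apply the result to sliding windows and to Bell scenarios, where it covers all three approximations of Ref.~\cite{BMC} (Th.~\ref{th:bell}). Section~\ref{sec:concl} discusses its limits.

\section{Preliminary notions}\label{sec:prelim}

\subsection{Marginal scenarios and entropic cones}

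The entropy vector of $n$ discrete random variables lists the joint entropies $h(S)$ of all nonempty subsets $S$, and we put $h(\emptyset)=0$. The closure $\Gamma^*$ of the set of these vectors is a full-dimensional convex cone. It lies in the Shannon cone $\Gamma$ of monotone submodular functions, or {\it polymatroids}, which is defined by at most $n^22^n$ inequalities \cite{Yeung}.

An {\it arrangement} assigns to each variable a subspace of a finite-dimensional vector space over $\mathbb{F}_2$. Its rank function $h(S)$ is the dimension of the sum of the subspaces in $S$. It is an entropy vector, as one sees by restricting a uniformly random linear functional to each subspace.

A {\it marginal scenario} $\M$ is a hypergraph whose hyperedges are the maximal jointly measurable sets. Its coordinates are the nonempty subsets of hyperedges. We write $D$ for their number and $\PM$ for the projection onto them. A hypergraph is {\it acyclic} if its hyperedges can be ordered so that each meets the union of the earlier ones inside a single earlier one.

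Let $\T$ be an acyclic hypergraph extending $\M$. Let $\Gamma_\T$ consist of the polymatroids that satisfy the conditional independences of the Markov random field of $\T$. Let $\Gamma^{\rm loc}_\T$ consist of the set functions that are polymatroids on each hyperedge of $\T$. By Th.~3 and Obs.~1 of Ref.~\cite{BMC},
\begin{equation}\label{eq:chain}
\PM(\Gamma^*)\subset\PM(\Gamma_\T)\subset\PM(\Gamma)\subset\PM(\Gamma^{\rm loc}_\T).
\end{equation}
The three approximations of that paper are $\PM(\Gamma)$ and the intersections of the second and of the fourth cone over all minimal $\T$.

We call a set $K\subset\RR^D$ {\it Shannon-complete} if
\begin{equation}\label{eq:sandwich}
\PM(\Gamma^*)\subset K\subset\PM(\Gamma).
\end{equation}
Such a set accepts all genuine entropies and rejects whatever the Shannon inequalities reject. If it is a polyhedral cone, it is full-dimensional and pointed.

\subsection{Dependence in polymatroids}

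Fix a polymatroid $h$ and write $AB$ for $A\cup B$. We write $A\preceq B$ if $h(AB)=h(B)$, and we call $A$ and $B$ {\it equivalent}, $A\approx B$, if $A\preceq B\preceq A$. We write $A\perp B$ if $h(AB)=h(A)+h(B)$. All of these are linear equations on $h$. Submodularity gives the following standard facts.
\begin{itemize}
\item[(P1)] The relation $\preceq$ is transitive, and $A,B\preceq C$ implies $AB\preceq C$. Equivalent sets can be exchanged in any entropy.
\item[(P2)] If $A\perp B$, $A'\preceq A$, and $B'\preceq B$, then $A'\perp B'$.
\item[(P3)] If $C\preceq A$ and $C\preceq B$, then $h(C)\le I(A:B)$, where $I(A:B)=h(A)+h(B)-h(AB)$.
\end{itemize}

A variable $C$ is a {\it join} of the variables $A,B$ if
\begin{equation}\label{eq:join}
A\preceq C,\quad B\preceq C,\quad h(C)=h(AB),
\end{equation}
and a {\it meet} of them if
\begin{equation}\label{eq:meet}
C\preceq A,\quad C\preceq B,\quad h(C)=I(A:B).
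\end{equation}
These conditions involve only single variables and pairs. In an arrangement, they are satisfied by the sum and the intersection, respectively.

\begin{obs}\label{obs:unique}
In any polymatroid, joins of equivalent operands are equivalent, and so are meets.
\end{obs}

{\it Proof.---} A join is equivalent to $AB$. If $C$ and $C'$ are meets, (P1) and (P3) give $h(CC')\le I(A:B)=h(C)=h(C')$. $\square$

\subsection{Sizes of descriptions}

A {\it quadratic lift} of $K$ expresses it as a linear image of a subset of $\RR^{r_1}$ defined by any number of polynomial equations and by $r_2$ nonstrict polynomial inequalities, all of degree at most two. Its size is $r_1+r_2$.

A linear or semidefinite program of size $r$ describes $K$ as a linear image of an affine section of $\RR^r_+$, or of the cone of positive semidefinite $r\times r$ matrices. Either gives a quadratic lift of size $O(r^2)$, since a matrix is positive semidefinite exactly when it has the form $YY^{\mathsf T}$.

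We use two classical bounds.
\begin{itemize}
\item[(M)] The common zero set in $\RR^r$ of polynomials of degree at most two has at most $3^r$ connected components \cite{Milnor}.
\item[(B)] If an algebraic computation tree of depth $r$ decides membership in a subset of $\RR^D$, that subset has at most $2^r3^{D+r}$ connected components \cite{BenOr}.
\end{itemize}
An algebraic computation tree is an algorithm that uses exact arithmetic and sign tests on real numbers.

Distinct faces of a linear image of a polyhedral cone have distinct faces as preimages. Hence $\PM(\Gamma)$ and $\PM(\Gamma_\T)$ have at most $2^{n^22^n}$ faces. By definition, they also have linear programs of size $2^{O(n)}$.

\subsection{Encodings}

Let $C\subset\RR^k$ be a convex cone and $Y_1,\dots,Y_N$ a sequence of variables. An {\it encoding} of $C$ of {\it length} $N$ and {\it range} $w$ consists of homogeneous linear equations and a linear map $\pi$ to $\RR^k$. Both may involve only the entropies $h(Y_i)$ and $h(Y_iY_j)$ with $|i-j|\le w$. We require two properties.
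\begin{itemize}
\item[(E1)] Every polymatroid $h$ that satisfies the equations has $\pi(h)\in C$.
\item[(E2)] Every point of $C$ is a nonnegative combination of points $\pi(h)$, where each $h$ is the rank function of an arrangement and satisfies the equations.
\end{itemize}
These properties correspond to the two inclusions in Eq.~\eqref{eq:sandwich}.

\section{Long recursions from few variables}\label{sec:iter}

Fix $m\ge1$ and put $T=2^m$. An {\it address} is an element $t\in\mathbb{Z}_T$, with binary digits $t_1,\dots,t_m$, where $t_1$ is the least significant. We use two familiar ideas: functional dependencies behave like Horn clauses \cite{Fagin}, and a linear map can be represented by a subspace, its graph, as in the constructions of von Staudt (cf.~Refs.~\cite{GP,KY}).

\subsection{Tables}

A {\it table} $(Z,x)$ consists of a variable $Z$ and $2m$ variables $x_j^b\preceq Z$, with $1\le j\le m$ and $b\in\{0,1\}$. Its {\it value} at $t$ is
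\begin{equation}
z(t)=h(Z)-h(x[t])\ge0,\quad x[t]=\{x_1^{t_1},\dots,x_m^{t_m}\}.
\end{equation}

Any nonnegative integer values are realized by an arrangement. Take $Z=\bigoplus_t Z_t$, and for a set $\mathcal{A}$ of addresses put $Z\langle\mathcal{A}\rangle=\bigoplus_{t\notin\mathcal{A}}Z_t$. Then
\begin{equation}\label{eq:horn}
Z\langle\mathcal{A}\rangle+Z\langle\mathcal{B}\rangle=Z\langle\mathcal{A}\cap\mathcal{B}\rangle .
\end{equation}
With $x_j^b=Z\langle t_j=b\rangle$, the set $x[t]$ spans all summands except $Z_t$, so $z(t)=\dim Z_t$. We call this the {\it standard model} of the table.

\subsection{Operations on tables}\label{sec:ops}

Each operation below imposes $O(m)$ conditions. For each, we derive the effect in an arbitrary polymatroid and check that standard models can satisfy the conditions. Indexed conditions are imposed for all $1\le j\le m$ and all bits $a,b$.

{\it (a) Equality.} Given $(Z,x)$ and $(Z',x')$, introduce a variable $L$ with
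\begin{equation}
\begin{gathered}
L\perp Z,\qquad L\perp Z',\\
LZ\approx LZ',\qquad Lx_j^b\approx Lx_j'^{\,b}.
\end{gathered}
\end{equation}
By (P2), $z(t)=h(LZ)-h(Lx[t])$, and likewise for $z'$. By (P1), $z(t)=z'(t)$ for every $t$.

Conversely, take standard models with equal values and $Z\cap Z'=0$. Choose an isomorphism $\varphi:Z\to Z'$ that maps each $Z_t$ onto $Z'_t$, and put $L=\{v+\varphi v:v\in Z\}$. This subspace meets $Z$ and $Z'$ trivially, and $L+A=L+\varphi A$ for every subspace $A\subset Z$. Thus the conditions hold.

{\it (b) Sum.} Given $(Z,x)$ and $(Z',x')$, introduce a table $(Z'',x'')$ with
\begin{equation}
Z\perp Z',\quad Z''\approx ZZ',\quad x_j''^{\,b}\approx x_j^bx_j'^{\,b}.
\end{equation}
By (P2), $x[t]\perp x'[t]$, so $z''(t)=z(t)+z'(t)$. For standard models with $Z\cap Z'=0$, the conditions hold for the standard model with $Z''_t=Z_t\oplus Z'_t$.

{\it (c) Shift.} Given $(Z,x)$, introduce a table $(Z,y)$ with the same $Z$, and variables $\kappa_j^a$ for $1\le j\le m+1$. Require $h(\kappa_1^1)=0$ and
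\begin{equation}\label{eq:carry}
\kappa_{j+1}^{a\cdot b}\ \preceq\ \kappa_j^a\,x_j^b\ \approx\ \kappa_j^a\,y_j^{a\oplus b}.
\end{equation}
These are the rules for adding one in binary. Fix $t$, and let $a_1=1$ and $a_{j+1}=a_jt_j$ be the carries, so that $(t+1)_j=a_j\oplus t_j$. By induction on $j$, Eq.~\eqref{eq:carry} gives both $\kappa_j^{a_j}\preceq x[t]$ and $\kappa_j^{a_j}\preceq y[t+1]$. The equivalence in Eq.~\eqref{eq:carry} then gives $x[t]\approx y[t+1]$. Hence the new table has the value $z(t)$ at $t+1$.

In a standard model, put $\kappa_j^a=Z\langle a_j=a\rangle$ and $y_j^b=Z\langle (t+1)_j=b\rangle$. The conditions follow from Eq.~\eqref{eq:horn}, and $(Z,y)$ is a standard model with its summands renumbered.

{\it (d) Support.} Require $Z\preceq x_j^0$. Every address other than $T-1$ has a zero digit, so $z(t)=0$ for $t\ne T-1$. A standard model with $Z=Z_{T-1}$ satisfies these conditions.

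{\it (e) Reading.} Introduce $q_1,\dots,q_{m+1}$ with $h(q_1)=0$ and $q_{j+1}\approx q_jx_j^1$. Then
\begin{equation}
z(T-1)=h(Z)-h(q_{m+1}).
\end{equation}
In an arrangement, take $q_{j+1}=x_1^1+\dots+x_j^1$.

\subsection{Iterating a linear relation}

Let $R\subset\RR^k_+\times\RR^k_+$ be defined by finitely many homogeneous linear inequalities with integer coefficients. Consider the sequences $u(0),\dots,u(T)$ with
\begin{equation}\label{eq:traj}
\begin{gathered}
u_1(0)=\dots=u_k(0),\\
(u(t),u(t+1))\in R\quad(0\le t<T).
\end{gathered}
\end{equation}
Their endpoints $u(T)$ form a polyhedral cone, which we denote by $C_T(R)$.

\begin{theorem}\label{th:iter}
For $T=2^m$, the cone $C_T(R)$ has an encoding of length $O(m)$ and range $O(1)$. The implied constants depend only on $R$.
\end{theorem}

{\it Proof.---} Consider functions $u,\tilde u,v,e,e':\mathbb{Z}_T\to\RR^k_+$ subject to
\begin{subequations}\label{eq:system}
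\begin{gather}
(u(t),v(t))\in R,\qquad \tilde u(t)=u(t+1),\label{eq:sys1}\\
\tilde u(t)+e(t)=v(t)+e'(t),\label{eq:sys2}\\
e(t)=e'(t)=0\quad\text{for }t\ne T-1,\label{eq:sys3}\\
\tilde u_1(T-1)=\dots=\tilde u_k(T-1).\label{eq:sys4}
\end{gather}
\end{subequations}
These give $v(t)=u(t+1)$ for $t\ne T-1$. At $t=T-1$, the terms $e,e'$ absorb any difference between the two. The possible values of $v(T-1)$ are therefore exactly the points of $C_T(R)$.

Add nonnegative slack functions to turn the inequalities of $R$ into equations. Write each equation as an equality between two sums, with repetitions allowed. If one side is empty, add the same function to both sides. Now introduce a fresh function for each occurrence and each partial sum. Equations \eqref{eq:sys1} and \eqref{eq:sys2} become a bounded number of equations of the forms
\[
z'(t)=z(t),\quad z''(t)=z(t)+z'(t),\quad z'(t+1)=z(t),
\]
each among distinct nonnegative scalar functions.

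Represent every scalar function by its own table. Enforce the first form by (a), the second by (b) followed by (a), and the third by (c) followed by (a). Enforce Eq.~\eqref{eq:sys3} by (d). Use (e) to impose Eq.~\eqref{eq:sys4} and to define $\pi(h)=v(T-1)$.

Every polymatroid satisfying these conditions yields a solution of Eqs.~\eqref{eq:system}, which proves (E1). Conversely, the solutions, with the auxiliary functions included, form a rational polyhedral cone. It is generated by its integer points. Realize such a point by standard models in linearly independent spaces. By Sec.~\ref{sec:ops}, they extend to an arrangement that satisfies all conditions. This proves (E2).

It remains to bound the range. Sort the indexed variables into $m+1$ consecutive groups according to $j$. Give each unindexed variable, such as $Z$ or $L$, one copy in every group, and require consecutive copies to be equivalent. Each condition in Sec.~\ref{sec:ops}, and each condition $x_j^b\preceq Z$, then mentions at most three variables from two adjacent groups. Replace every entropy $h(ABC)$ of a triple by $h(WC)$, where $W$ is a new variable in one of these groups and is required to be a join of $A$ and $B$. These changes preserve (E1) and (E2). The groups have bounded size, so the range is bounded and the length is $O(m)$. $\square$

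\section{Reduction to windows of seven variables}\label{sec:seven}

We now make the range independent of $R$. Four subspaces can represent a linear operator \cite{GP}. We take this operator to be a shift, and let a fifth subspace hold a whole arrangement, like a tape.

\begin{theorem}\label{th:seven}
A cone with an encoding of length $N$ and range $w\ge1$ also has an encoding of length $O(w^2N)$ and range $6$.
\end{theorem}

{\it Proof.---} Consider a machine with six registers $E,F,G,J,P,U$. An instruction overwrites one register with a copy of a register, or with the join $\vee$ or meet $\wedge$ of two registers. The operation
\begin{equation}
\nu(A)=\bigl(((A\vee J)\wedge F)\vee G\bigr)\wedge E
\end{equation}
can be applied to $P$ or to $U$ with four instructions. Run the following program for $i=1,\dots,N$.
\begin{itemize}
\item[1)] For each $\ell$ with $0\le\ell\le w$ and $i+\ell\le N$: copy $P$ to $U$; apply $\nu$ to $U$ exactly $\ell$ times; set $U\leftarrow U\wedge J$; set $U\leftarrow P\wedge J$.
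\item[2)] Set $P\leftarrow\nu(P)$.
\end{itemize}
The program has $O(w^2N)$ instructions. Let $P_0$ be the initial content of $P$, and define the formal expressions
\begin{equation}
\xi_i=\nu^{\,i-1}(P_0)\wedge J .
\end{equation}
The last instruction in step 1 changes the content of $U$ from $\xi_{i+\ell}$ to $\xi_i$.

To obtain an encoding, list six variables for the initial contents of the registers. After each instruction, list six more in the same order. For a register that is not overwritten, require the new variable to be equivalent to the one six places earlier. For the overwritten register, require it to be equivalent to, or a join or meet of, the most recent variables of its operands. Those lie among the six preceding variables. By Eqs.~\eqref{eq:join} and \eqref{eq:meet}, all these conditions have range $6$.

For every pair $(i,\ell)$, the list contains a variable for $\xi_{i+\ell}$ and, six places later, a variable for $\xi_i$. Substitute their joint entropy for $h(Y_iY_{i+\ell})$ in the given equations and in the given map $\pi$. The case $\ell=0$ supplies $h(Y_i)$. This completes the new encoding.

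To prove (E1), take any polymatroid that satisfies the new equations. By Obs.~\ref{obs:unique} and induction, variables with the same formal expression are equivalent, however far apart they are. Choose one variable for each $\xi_i$. The restriction of the polymatroid to these variables satisfies the original equations and has the same image under $\pi$. Thus (E1) is inherited.

To prove (E2), let $Y_1,\dots,Y_N\subset V$ be an arrangement that satisfies the original equations. Define $\sigma(v_1,\dots,v_N)=(v_2,\dots,v_N,0)$ on $V^N$. Inside $V^N\oplus V^N$, put
\begin{gather*}
E=V^N\oplus0,\qquad F=0\oplus V^N,\\
G=\{(v,v):v\in V^N\},\quad J=\{(v,\sigma v):v\in V^N\},\\
P_0=(Y_1\times\dots\times Y_N)\oplus0 .
\end{gather*}
Start with $U=0$ and execute the program with sums and intersections. For every subspace $A\subset V^N$,
\begin{align*}
((A\oplus0)+J)\cap F&=0\oplus\sigma A,\\
((0\oplus A)+G)\cap E&=A\oplus0,\\
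(A\oplus0)\cap J&=(A\cap\ker\sigma)\oplus0 .
\end{align*}
So $\nu$ acts as $\sigma$, and $\xi_i$ evaluates to $(Y_i\times0\times\dots\times0)\oplus0$. These subspaces have the same ranks as the original arrangement. Hence all new equations hold, and the image under $\pi$ is unchanged. $\square$

\section{Lower bounds for marginal cones}\label{sec:lower}

\subsection{A cone with many extreme rays}

Repeated folding produces polygons with exponentially many vertices from short linear programs \cite{BTN}. We need a version with the same integer coefficients at every step. Let $R$ relate $(\alpha,\beta,\gamma)\in\RR^3_+$ to $(\alpha',\beta',\gamma')\in\RR^3_+$ when
\begin{equation}\label{eq:R}
\begin{gathered}
\alpha'\ge\beta,\qquad\beta'\ge\beta,\\
\alpha'+\beta'=\alpha+2\beta+2\gamma,\qquad\gamma'=\beta+\gamma .
\end{gathered}
\end{equation}
From now on $C_T=C_T(R)$ for this relation. Let $\Sigma_T$ be the set of points of $C_T$ with
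\begin{equation}\label{eq:conic}
\alpha+\beta=1,\qquad\gamma^2=\alpha\beta .
\end{equation}

\begin{lemma}\label{lem:fold}
The set $\Sigma_T$ is finite and has at least $2^T$ points. They span distinct extreme rays of $C_T$.
\end{lemma}

{\it Proof.---} The inequality $\gamma^2\le\alpha\beta$ holds at the start, where $\alpha=\beta=\gamma$. It is preserved by $R$, since $(\alpha'-\beta)(\beta'-\beta)\ge0$ gives
\[
\alpha'\beta'\ge\beta(\alpha+\beta+2\gamma)\ge(\beta+\gamma)^2 .
\]
The section of $C_T$ by $\alpha+\beta=1$ is thus a polygon inside the disk $(\alpha-\frac12)^2+\gamma^2\le\frac14$. Its points on the boundary circle are vertices, and they form $\Sigma_T$.

Write $\langle p,q\rangle=(p^2,q^2,pq)$. By Eq.~\eqref{eq:R}, this point is related to both $\langle p+q,q\rangle$ and $\langle q,p+q\rangle$. On pairs of coprime positive integers, the maps $(p,q)\mapsto(p+q,q)$ and $(p,q)\mapsto(q,p+q)$ are injective and have disjoint images. Starting from $(1,1)$, we therefore reach $2^T$ distinct coprime pairs in $T$ steps. Their ratios $p/q$ differ, so after normalization they give distinct points of $\Sigma_T$. $\square$

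The next lemma is a counting argument of a standard kind (cf.~Refs.~\cite{BenOr,GPT}).

\begin{lemma}\label{lem:count}
Let $K\subset\RR^D$, and suppose that $\pi(K\cap\Lambda)=C_T$ for a linear subspace $\Lambda$ and a linear map $\pi$.
\begin{itemize}
\item[(i)] If $K$ is a full-dimensional pointed polyhedral cone, its numbers of facets and of extreme rays are both at least $2^{T/D}-1$.
\item[(ii)] Every quadratic lift of $K$ has size at least $T/2$.
\item[(iii)] Every algebraic computation tree for $K$ has depth at least $T/3-O(D^2)$.
\end{itemize}
\end{lemma}

{\it Proof.---} (i) By Lemma~\ref{lem:fold}, $K\cap\Lambda$ has at least $2^T$ faces. Each is the intersection of $\Lambda$ with a face of $K$. A face of $K$ is determined by its linear span, which is cut out by at most $D$ facet hyperplanes and is spanned by at most $D$ extreme rays. If $f$ is the number of facets, or of extreme rays, it follows that $(f+1)^D\ge2^T$.

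(ii) Take a lift of size $r$ and replace each inequality $g\ge0$ by $g=s^2$, with a new variable $s$. Add the equations of $\Lambda$ and Eq.~\eqref{eq:conic}, composed with the relevant linear maps. We obtain a zero set of polynomials of degree at most two in $\RR^r$. It maps continuously onto the finite set $\Sigma_T$, so it has at least $2^T$ components. By (M), $3^r\ge2^T$.

(iii) With $O(D^2)$ more steps, the tree also tests whether its input lies in $\Lambda$ and whether the image under $\pi$ satisfies Eq.~\eqref{eq:conic}. The accepted set again has at least $2^T$ components. Now apply (B) and $\log_26<3$. $\square$

\subsection{The main theorem}

\begin{theorem}\label{th:main}
There is a constant $c>0$ such that the following holds for all sufficiently large $n$. Let $\M$ be a marginal scenario on $X_1,\dots,X_n$, with $D$ coordinates, in which $X_i$ and $X_j$ are jointly measurable whenever $|i-j|\le6$. Let $K$ be Shannon-complete for $\M$.
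\begin{itemize}
\item[(i)] If $K$ is a polyhedral cone, its numbers of facets and of extreme rays are both at least $2^{2^{cn}/D}-1$.
\item[(ii)] Every quadratic lift of $K$ has size at least $2^{cn}$. In particular, every linear or semidefinite program for $K$ has size $2^{\Omega(n)}$.
\item[(iii)] Every algebraic computation tree deciding membership in $K$ has depth at least $2^{cn}-O(D^2)$.
\end{itemize}
\end{theorem}

{\it Proof.---} By Ths.~\ref{th:iter} and \ref{th:seven}, there is an absolute constant $c_0$ such that $C_{2^m}$ has an encoding of range $6$ and length at most $c_0m$. Take $m=\lfloor n/c_0\rfloor$ and $T=2^m$, and pad the encoding with unconstrained variables to length $n$. It uses only coordinates of $\M$. It therefore defines a subspace $\Lambda\subset\RR^D$ and a linear map $\pi$ on $\RR^D$.

Since $K\subset\PM(\Gamma)$, property (E1) gives $\pi(K\cap\Lambda)\subset C_T$. Since $K$ contains the convex cone $\PM(\Gamma^*)$, property (E2) gives equality. Fix $0<c<1/c_0$. Then $T/3\ge2^{cn}$ for large $n$, and Lemma~\ref{lem:count} proves all three claims. $\square$

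\section{Examples}\label{sec:ex}

\subsection{Sliding windows}

Let the hyperedges of $\M$ be $\{X_i,\dots,X_{i+6}\}$ for $1\le i\le n-6$. This scenario is acyclic and has $D\le64n$. With $d$ outcomes per variable, its probabilities are described by $(n-6)d^7$ positivity conditions, together with normalization and agreement on the overlaps \cite{Vorobev}.

For entropies, take $\T=\M$ in Eq.~\eqref{eq:chain}. Both $\PM(\Gamma)$ and $\PM(\Gamma_\T)$ are Shannon-complete. Theorem~\ref{th:main} and the upper bounds of Sec.~\ref{sec:prelim} give the following.

\begin{obs}\label{obs:window}
For windows of seven variables, each of $\PM(\Gamma)$ and $\PM(\Gamma_\T)$ has $2^{2^{\Theta(n)}}$ facets. The smallest linear and semidefinite programs for either cone have size $2^{\Theta(n)}$.
\end{obs}

The doubly exponential cost of eliminating the unobserved entropies is thus forced by the length of the output. No other elimination algorithm can avoid it.

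Most of the facets of $\PM(\Gamma)$ are also complicated individually. At most $(2B+1)^D$ inequalities have integer coefficients bounded by $B$ in absolute value. Moreover, a facet that involves only $s$ variables is a facet of the Shannon projection for the scenario restricted to them, because polymatroids extend by adding constant variables. There are at most $2^{n+n^22^s}$ such facets. Comparing these counts with Th.~\ref{th:main}(i), all but a vanishing fraction of the facets involve more than $cn/2$ variables and, when written over the integers, have a coefficient with more than $2^{cn/2}$ binary digits.

\subsection{Bell scenarios}

Let $\M=\{\{A_i,B_j\}:1\le i,j\le n\}$, so that $D=n^2+2n$. A minimal acyclic extension $\T$ has the hyperedges $\{A_1,\dots,A_n,B_j\}$. Here the lower bounds reach even the last cone in Eq.~\eqref{eq:chain}.

\begin{theorem}\label{th:bell}
For this Bell scenario and all sufficiently large $n$, conclusions (i)--(iii) of Th.~\ref{th:main} hold for every set $K$ with $\PM(\Gamma^*)\subset K\subset\PM(\Gamma^{\rm loc}_\T)$.
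\end{theorem}

{\it Proof.---} Take the encoding used for Th.~\ref{th:main}. Replace $h(X_i)$ by $h(A_i)$ and $h(X_iX_j)$ by $h(A_iB_j)$, and add the equations $A_j\approx B_j$ for all $j$. Suppose that $h\in\Gamma^{\rm loc}_\T$ satisfies these equations. Applying (P1) within the $j$th hyperedge gives $h(A_iB_j)=h(A_iA_j)$. The restriction of $h$ to $A_1,\dots,A_n$ is then a polymatroid that satisfies the original equations, so $\pi(h)\in C_T$. Conversely, every arrangement in (E2) can be used with $A_i=B_i=X_i$. Hence Lemma~\ref{lem:count} applies as before. $\square$

There are at most $2^{O(n^2)}$ triangulations, so intersecting over them preserves the upper bound on facets. Each of the three approximations of Ref.~\cite{BMC} therefore has $2^{2^{\Theta(n)}}$ facets. For comparison, the Bell polytope with a fixed number $d$ of outcomes has $d^{2n}$ vertices in dimension at most $n^2d^2$, and hence only $2^{O(n^3)}$ facets.

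\subsection{Windows of three variables}

Some lower limit on the window size is necessary. If $\M$ is acyclic and its hyperedges have at most three variables, all cones in Eq.~\eqref{eq:chain} coincide for $\T=\M$. This follows from the known fact that the Shannon cone on three variables is generated by arrangements \cite{HRSV}.

Indeed, a suitable multiple of any rational point of $\PM(\Gamma^{\rm loc}_\T)$ is realized by an arrangement on each hyperedge. Add the hyperedges in an acyclic order. Each shares at most two variables with the earlier ones. A pair of subspaces is determined within its span, up to isomorphism, by its three ranks. The ambient spaces can therefore be glued along that span, which gives a global arrangement. Thus $O(n)$ inequalities suffice for windows of three variables.

\section{Conclusion}\label{sec:concl}

Bounded width makes the marginal problem for probabilities easy, but it gives no such guarantee for entropies. On a chain with windows of seven variables, every outer approximation that is at least as tight as the Shannon projection needs a program of exponential size, or doubly exponentially many linear inequalities in the observable entropies. Up to the constant multiplying $n$, the methods of Ref.~\cite{BMC} that work with all $2^n$ entropies cannot be improved in the worst case.

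Our constant $c$ is small, so the result does not conflict with the savings observed for a few variables. The proof also uses very large alphabets and very closely spaced extreme rays. It gives no bound for a fixed number of outcomes, or for descriptions that allow an error of $1/{\rm poly}(n)$. Both cases matter for experiments and remain open. We also do not know the smallest window size at which the doubly exponential behavior appears. By Sec.~\ref{sec:ex}, it is at least four and at most seven.

\end{document}
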